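# DUALITY AND STABILITY ALONG ARCS AND RAYS IN CONVEX EXTREMUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

Rockafellar proved that a convex program with finite infimum has a dual solution, and no duality gap, exactly when it is stably set. Stability asks for a lower bound on the rate of change of the infimum which is uniform over all small perturbations of the constraints. This paper shows when the uniformity can be dropped. If the perturbations range over a Fréchet space, it is enough that the infimum does not fall infinitely steeply along any single entire analytic arc. Among sequentially complete spaces, this criterion is valid precisely in those where closures of convex sets are given by sequences. If both the variables and the perturbations lie in Fréchet spaces, and the functions are semi-continuous, straight rays suffice whenever the feasible perturbations have a closed affine hull. In that setting we determine exactly the effective domains for which rays always suffice. The duality theorem of Attouch and Brezis is a special case.

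---

Let $A$ be a continuous linear transformation between locally convex spaces $E$ and $F$. Take a lower semi-continuous (l.s.c.) proper convex function $f$ on $E$ and an upper semi-continuous (u.s.c.) proper concave function $g$ on $F$, with effective domains $C$ and $D$. Rockafellar [15] paired the programs

$$\text{(P)}\qquad \text{minimize } f(x)-g(Ax)\ \text{ over } x\in E,$$

$$\text{(P*)}\qquad \text{maximize } g^*(y^*)-f^*(A^*y^*)\ \text{ over } y^*\in F^*,$$

and studied them through the perturbation function

$$h(z)=\inf_x\,\{f(x)-g(Ax-z)\}.$$

Suppose for the moment that $\inf(\mathrm P)=h(0)$ is finite. The main theorem of [15] says that $\inf(\mathrm P)=\max(\mathrm P^*)$ if and only if the directional derivative $h'(0;z)$ is bounded below as $z$ ranges over some neighborhood of $0$. Gale's condition of bounded steepness [9] is of the same kind. This is still the standard criterion; see [3] and [18].

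The criterion requires one estimate for all directions at once. In finite dimensions the uniformity is automatic, and it is enough that $h'(0;z)\ne-\infty$ for each $z$ ([15, §4], [16, Theorem 23.3]). That argument carries over to infinite dimensions when the epigraph of $h$ has an interior point, but often there is no such point.

The principal substitute is the theorem of Robinson [14] and Attouch and Brezis [1], for which we refer to Zălinescu [18, §§2.7–2.8]. Let $K$ be the cone generated by the set $A(C)-D$ of feasible perturbations. If $E$ and $F$ are Fréchet spaces and $K$ is a closed subspace, then $\inf(\mathrm P)=\max(\mathrm P^*)$. This hypothesis commonly fails, for instance for inequality constraints in $L^p$ with $p<\infty$. Later work has supplied sufficient conditions involving quasi-relative interiors [5], [7], and closedness conditions involving the conjugate functions [4], [6]. Ernst and Théra [8] have shown that the interior-point condition is in a certain sense necessary.

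Our aim is to weaken the stability condition itself, so that it concerns one real parameter at a time. There are three main results, all in §5.

First, let $F$ be a Fréchet space and $E$ arbitrary. Then $\inf(\mathrm P)=\max(\mathrm P^*)$ as soon as

$$\liminf_{t\downarrow0}\,[h(\zeta(t))-h(0)]/t>-\infty$$

for each everywhere convergent power series $\zeta(t)=ta_1+t^2a_2+\cdots$ in $F$. No constraint qualification is imposed, and the coefficients may be required to decay at any prescribed rate. Theorem 1 proves this and identifies all the sequentially complete spaces $F$ for which it is true.

Second, let both $E$ and $F$ be Fréchet spaces. Stability along polynomial arcs is then the same as stability along rays. Both are equivalent to the existence of a Lagrange multiplier which need not be continuous (Theorem 2).

Third, in the same spaces, suppose that every absolutely convergent series with terms in $K$ has its sum in $K-K$. Then the finite-dimensional criterion holds unchanged: $\inf(\mathrm P)=\max(\mathrm P^*)$ if and only if $h'(0;z)\neq-\infty$ for each $z$. For fixed $A$, $C$ and $D$, this series condition is also necessary for the criterion to hold for all $f$ and $g$ (Theorem 3). It is satisfied when either $K$ or its linear span is closed, whereas the Attouch–Brezis theorem needs $K$ to be closed and equal to its span.

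In §6 the same methods show that a duality gap is realized along a single arc or ray, and that Hölder estimates can be tested in the same way. The examples in §7 mark the limits of the theorems.

Several ingredients have earlier sources. Testing a property along curves is the idea of Boman's theorem [2] and of the calculus in [12]. The auxiliary topology of §4 adapts a classical construction for ordered spaces which goes back to Klee [17, Chap. V], and we use it with convex series in the manner of Jameson [10]. Léonard [13] has used topologies built from level sets, together with algebraic multipliers. He obtains dual solutions under an intrinsic core condition, or by assuming that an algebraic subgradient exists; Theorem 2 characterizes such an assumption in our setting. Algebraic duality for conic programs is also studied in [11]. We know of no earlier source for the arc and ray criteria themselves.

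**2. Dual programs in paired spaces.** We keep the setting of [15]. The spaces $E,E^*$ are in duality and carry compatible Hausdorff locally convex topologies, as do $F,F^*$. The symbols $A,f,g,C,D,h$ have the meanings given above. Writing "max" asserts that the supremum is attained.

The function

$$h(z)=\inf\{f(x)-g(y)\mid x\in C,\ y\in D,\ Ax-y=z\}\tag{2.1}$$

is convex, with effective domain $Z=A(C)-D$. It may take the value $-\infty$. Convexity means that $h(\sum c_kz_k)\le\sum c_k\alpha_k$ for every convex combination and all real $\alpha_k\ge h(z_k)$. The program (P) is *consistent* if $0\in Z$. The maximand in (P\*) is

$$g^*(y^*)-f^*(A^*y^*)=\inf_z\,\{h(z)-\langle z,y^*\rangle\}.\tag{2.2}$$

When $h(0)$ is finite we put

$$p(z)=h'(0;z)=\lim_{t\downarrow0}\frac{h(tz)-h(0)}t=\inf_{t>0}\frac{h(tz)-h(0)}t .$$

This is a positively homogeneous convex function with values in $[-\infty,+\infty]$. The program is *stably set* if $p$ is bounded below on a neighborhood of $0$. Two results of Rockafellar will be used.

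(R1) [15, Theorem 3] *If $\inf(\mathrm P)$ is finite, then $\inf(\mathrm P)=\max(\mathrm P^*)$ if and only if* (P) *is stably set.*

(R2) [15, Theorem 6] *One has $\sup(\mathrm P^*)=\liminf_{z\to0}h(z)$ whenever the right side is not $+\infty$. The value $z=0$ is allowed in the lower limit.*

We also use the sandwich form of the Hahn–Banach theorem. If $\varphi$ is convex and finite at $0$, $q$ is a seminorm, and $\varphi\ge\alpha-q$ for a real $\alpha$, then $\varphi\ge\alpha+\ell$ for some linear functional $\ell$ with $|\ell|\le q$.

An *entire arc* is a mapping

$$\zeta(t)=\sum_{m\ge1}t^ma_m,\qquad a_m\in F,$$

where the series converges for every real $t$. It is a *polynomial arc* if the sum is finite, and a *ray* if $\zeta(t)=tw$. Since the sequence $2^ma_m$ is bounded, $\zeta(t)/t$ is bounded for $0<t\le1$. When $h(0)$ is finite, we call (P) *stable along* $\zeta$ if

$$\liminf_{t\downarrow0}\frac{h(\zeta(t))-h(0)}t>-\infty.\tag{2.3}$$

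For the ray $tw$ this says that $p(w)>-\infty$.

Suppose that a linear functional $\ell$ on $F$ satisfies

$$h(z)\ge h(0)+\ell(z)\quad\text{for all } z.\tag{2.4}$$

Then (P) is stable along every polynomial arc, and along every entire arc if $\ell$ is continuous. By (2.2), a continuous $\ell$ of this kind exists exactly when $\inf(\mathrm P)=\max(\mathrm P^*)$. Stability along arcs is therefore always necessary for that equality.

**3. Perturbation along arcs.** One cannot in general pass an analytic arc through infinitely many terms of a given sequence, even in the plane. For convex problems it is enough to pass through suitable convex combinations of the terms.

LEMMA 1. *Let $Y$ be a Banach space, and let $\varepsilon_1,\varepsilon_2,\dots$ be positive numbers. Suppose that $t_n>0$, $z_n\in Y$, $t_n\to0$ and $\|z_n\|/t_n\to0$. After passing to a subsequence of the pairs $(t_n,z_n)$, one can find an entire arc $\zeta(t)=\sum t^ma_m$ in $Y$, with $\|a_m\|\le\varepsilon_m$, such that*

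$$\zeta(t_n)=\sum_{k=1}^nc_{nk}z_k,\qquad c_{nk}\ge0,\qquad\sum_{k=1}^nc_{nk}=1,\qquad c_{nn}\ge1-2^{-n}.\tag{3.1}$$

*Proof.* We may assume that $\varepsilon_m$ is nonincreasing and $\varepsilon_m\le1/m!$. Choose the subsequence inductively so that $t_n\le4^{-n}t_{n-1}$ for $n\ge2$, and

$$\frac{\|z_n\|}{t_n}\prod_{j<n}2\Big(1+\frac1{t_j}\Big)\le2^{-n}\varepsilon_n\qquad(n\ge1).\tag{3.2}$$

Consider the polynomials

$$Q_k(t)=\frac t{t_k}\prod_{j<k}\frac{t_j-t}{t_j-t_k}.$$

The polynomial $Q_k$ has degree $k$, vanishes at $0,t_1,\dots,t_{k-1}$, and equals $1$ at $t_k$. For $j<k$ we have $t_j-t_k\ge t_j/2$. Hence the absolute values of its coefficients add up to at most $t_k^{-1}\prod_{j<k}2(1+1/t_j)$, and

$$0\le Q_k(t_n)\le2^{k-1}4^{-n}\qquad(n>k).$$

Define $\theta_1=1$ and $\theta_n=1-\sum_{k<n}\theta_kQ_k(t_n)$. By induction, $1-2^{-n}\le\theta_n\le1$. Put

$$\zeta(t)=\sum_{k\ge1}\theta_kQ_k(t)z_k.$$

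In the $k$th term, the coefficient of $t^m$ is zero if $k<m$. If $k\ge m$, its norm is at most $2^{-k}\varepsilon_k\le2^{-k}\varepsilon_m$ by (3.2). The resulting double series converges absolutely for every $t$. Thus $\zeta$ is an entire arc with $\|a_m\|\le\varepsilon_m$, and (3.1) holds with $c_{nk}=\theta_kQ_k(t_n)$. This proves the lemma.

Lemma 1 can be applied inside any sequentially complete space $F$. Indeed, the closed absolutely convex hull of a bounded sequence in $F$ is the unit ball of a Banach space continuously embedded in $F$. We call this the Banach space *generated* by the sequence.

The property of $F$ which matters is the following.

(S) *Every point in the closure of a convex subset of $F$ is the limit of a sequence from that subset.*

All metrizable spaces have property (S), and for them the next lemma is obvious. Its proof adapts a familiar device for Fréchet–Urysohn vector spaces.

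LEMMA 2. *Suppose that $F$ has property* (S), *that $\inf(\mathrm P)$ is finite, and that* (P) *is not stably set. Then there is a sequence $d_n\to0$ with $p(d_n)\to-\infty$.*

*Proof.* Necessarily $F\neq\{0\}$. Choose $e\in F$ and $y^*\in F^*$ with $\langle e,y^*\rangle=1$, and let

$$W=\{d+se\mid s>0,\ \ p(d)<-1/s,\ \ |\langle d,y^*\rangle|\le s/2\}.$$

This set is convex, because $p$ and $s\mapsto1/s$ are convex. Since $p$ is unbounded below on every neighborhood of $0$, the closure of $W$ contains $se$ for every $s>0$. It therefore contains $0$. By (S), some sequence $d_n+s_ne$ of the indicated form tends to $0$. As $\langle d_n+s_ne,y^*\rangle\ge s_n/2$, we have $s_n\to0$. Hence $d_n\to0$ and $p(d_n)\to-\infty$.

**4. Perturbation along rays.** *Throughout this section $E$ and $F$ are Fréchet spaces and* (P) *is consistent.* Let

$$K=\bigcup_{s>0}sZ,\qquad M=K-K.$$

Thus $K$ is a convex cone, and $M$ is both the linear and the affine hull of $Z$. Fix seminorms $r_1\le r_2\le\cdots$ defining the topology of $F$. A series $\sum z_n$ is absolutely convergent if $\sum_n r_j(z_n)<\infty$ for each $j$. Our condition on the domains is:

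(T) *The sum of every absolutely convergent series with terms in $K$ belongs to $M$.*

It holds if $M$ is closed. It also holds if $K$ is closed, in which case $M$ need not be; the cone of nondecreasing functions in $L^2(0,1)$ is an example.

Choose $x_0\in C$ with $Ax_0\in D$. Translating $f$ by $x_0$ and $g$ by $Ax_0$, and adding constants, leaves $Z$ unchanged and changes $h$ only by a constant. Whenever the constructions of this section are used, we therefore assume that

$$f(0)=0,\qquad g(0)=0.$$

On $X=E\times F$ define $L(x,y)=Ax-y$. Let $\mu$ be the gauge of the closed convex set $\{(x,y)\mid f(x)\le1,\ g(y)\ge-1\}$, which contains $0$. Then $\mu$ is l.s.c. and sublinear, and this set equals $\{\mu\le1\}$. By convexity, $\mu$ is finite exactly on the cone $\Gamma$ generated by $C\times D$. We have $L(\Gamma)=K$, and by (2.1)

$$h(Lu)\le2\quad\text{whenever}\quad\mu(u)\le1.\tag{4.1}$$

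Let $q_1\le q_2\le\cdots$ be seminorms defining the topology of $X$, and put $\mu_k=\mu+q_k$. If $\sum_n\mu_n(u_n)<\infty$, then $\sum u_n$ converges in $X$, and lower semi-continuity gives

$$\mu_k\Big(\sum_{n>N}u_n\Big)\le\sum_{n>N}\mu_k(u_n)<\infty\qquad(k\ge1,\ N\ge0).\tag{4.2}$$

In particular the sum and all its tails lie in $\Gamma$. For $z\in M$ define

$$|z|_k=\inf\{\mu_k(u)+\mu_k(v)\mid u,v\in\Gamma,\ z=Lu-Lv\}.$$

These form an increasing sequence of seminorms on $M$. Let $\tau$ be the topology they define.

LEMMA 3. *The space $(M,\tau)$ is a Fréchet space, continuously embedded in $F$.*

*Proof.* For each $j$ there are $c$ and $k$ with $r_j(Lu)\le cq_k(u)$ on $X$. Then $r_j(z)\le c|z|_k$ on $M$. So the embedding is continuous and $\tau$ is Hausdorff.

For completeness it is enough to show that $\sum z_n$ converges in $\tau$ whenever $|z_n|_n<2^{-n}$. Write $z_n=Lu_n-Lv_n$ with $\mu_n(u_n)+\mu_n(v_n)<2^{-n}$. Let $z=L(\sum u_n)-L(\sum v_n)$. By (4.2), $z\in M$ and $|z-\sum_{n\le N}z_n|_k\le2^{-N}$ for $N\ge k$. This proves the lemma.

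The set $Z$ may have no interior point, even for $\tau$. The next lemma produces a point which does the work of an interior point for one given sequence.

LEMMA 4. *Let $0<t_n<1$ and $z_n\in M$, with $z_n/t_n\to0$ in $\tau$. After passing to a subsequence, one can find $w\in Z$ such that*

$$h(t_nw)\le(1-t_n)h(z_n)+2t_n\quad\text{for all } n.\tag{4.3}$$

*Proof.* Put $d_n=z_n/t_n$, and pass to a subsequence with $|d_n|_n<2^{-n}$. Write $d_n=Lu_n-Lv_n$ with $\mu_n(u_n)+\mu_n(v_n)<2^{-n}$. Let $w=L(\sum u_n)$. Then $w\in Z$ by (4.1) and (4.2). Moreover

$$w-(1-t_n)d_n=L\Big(\sum_{j\ne n}u_j+t_nu_n+(1-t_n)v_n\Big),$$

and $\mu$ is at most $1$ at the vector in parentheses. Hence $h(w-(1-t_n)d_n)\le2$. Since

$$t_nw=(1-t_n)z_n+t_n\big(w-(1-t_n)d_n\big),$$

the convexity of $h$ gives (4.3).

Condition (T) decides whether Lemma 4 is available for sequences which are only known to converge in $F$.

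LEMMA 5. *If* (T) *holds, every sequence in $K$ which tends to $0$ in $F$ tends to $0$ in $\tau$. If* (T) *fails, there are a $\tau$-continuous linear functional $\ell$ on $M$ and a sequence $d_n\in K$ such that $d_n\to0$ in $F$ and $\ell(d_n)\to-\infty$.*

*Proof.* Assume (T), and suppose the first assertion is false. Then there are $k$, $\varepsilon>0$ and $d_n\in K$ with $|d_n|_k\ge\varepsilon$ and $r_n(d_n)\le4^{-n}$. The formula

$$Ja=\sum_na_n2^nd_n$$

defines a continuous linear map from the Banach space of bounded real sequences into $F$. Applying (T) to the positive and negative parts of $a$ shows that $Ja\in M$. As a map into $(M,\tau)$, $J$ has a closed graph, so it is continuous by Lemma 3 and the closed graph theorem. Evaluating it at the unit vectors, we find that $2^n|d_n|_k$ is bounded. This is a contradiction.

Now suppose that (T) fails. If each $|\cdot|_k$ were dominated on $K$ by a multiple of some $r_j$, every absolutely convergent series from $K$ would converge in $(M,\tau)$, and (T) would hold. So for some $k$ and every $n$ there is $d_n\in K$ with $|d_n|_k>n^2r_n(d_n)$. Rescale so that $|d_n|_k=n$. Then $r_n(d_n)<1/n$, so $d_n\to0$ in $F$, while the sequence is unbounded in $\tau$. Weakly bounded sets in a locally convex space are bounded. Hence some $\tau$-continuous $\ell$ is unbounded on the sequence. Passing to a subsequence, and changing the sign of $\ell$ if necessary, completes the proof.

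The functional $\ell$ need not be semi-continuous in the original topology. To prove that (T) is necessary, we must reproduce its effect with semi-continuous functions on the given domains.

LEMMA 6. *Let $\ell$ be a $\tau$-continuous linear functional on $M$, and let $d_1,d_2,\dots\in K$. There are a l.s.c. proper convex $\tilde f$ with effective domain $C$, and an u.s.c. proper concave $\tilde g$ with effective domain $D$, whose perturbation function satisfies*

$$\tilde h(0)=0,\qquad\tilde h\ge\ell\ \text{ on } M,\qquad\tilde h'(0;d_n)=\ell(d_n)\ \text{ for all } n.$$

*Proof.* Choose $c>0$ and $k$ with $|\ell(z)|\le c|z|_k$. Write $d_n=Ax_n-y_n$ with $(x_n,y_n)\in\Gamma$. The function $\nu(x)=c\mu_k(x,0)$ is l.s.c. and sublinear. It is finite exactly on the cone $\Gamma_C$ generated by $C$, which contains every $x_n$. The linear functional $\lambda(x)=\ell(Ax)$ is defined on $\Gamma_C-\Gamma_C$, and $|\lambda|\le\nu$ on $\Gamma_C$.

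Take $s_n>0$ with $s_n\mu_n(x_n,0)\le2^{-n}$. For $a$ in the compact cube $[0,1]^{\mathbb N}$ put

$$\xi(a)=\sum_na_ns_nx_n.$$

By (4.2), $\xi(a)\in\Gamma_C$, and each $\mu_j(\cdot,0)$ tends to $0$ on the tails of this series, uniformly in $a$. Therefore both $\xi$ and $\lambda\circ\xi$ are continuous affine functions on the cube. Define

$$\psi(x)=\min_a\,\{\lambda(\xi(a))+\nu(x-\xi(a))\}.$$

The expression in braces is jointly convex, jointly l.s.c. and bounded below. Since the cube is compact, $\psi$ is convex, l.s.c. and bounded below.

Taking $a=0$ gives $\psi\le\nu$, so $\psi$ is finite on $\Gamma_C$. Since $\nu\ge\lambda$ wherever $\nu$ is finite, we have $\psi\ge\lambda$ on $\Gamma_C$. Taking $a$ with a single nonzero coordinate then gives $\psi(sx_n)=s\lambda(x_n)$ for $0\le s\le s_n$.

Now let

$$\tilde f=\max\{\psi,\ f-1\}.$$

This is a l.s.c. proper convex function with effective domain $C$, and $\tilde f(x)\ge\ell(Ax)$ on $C$. Convexity and $f(0)=0$ give $\limsup_{s\downarrow0}f(sx_n)\le0$. So for each $n$ we have $\tilde f(sx_n)=s\ell(Ax_n)$ for all sufficiently small $s\ge0$.

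Apply the same construction in $F$ to $-g$ and the vectors $y_n$, with $\nu(y)=c\mu_k(0,y)$ and $\lambda(y)=-\ell(y)$. It yields an u.s.c. proper concave $\tilde g$ with effective domain $D$, such that $\tilde g\le\ell$ on $D$ and $\tilde g(sy_n)=s\ell(y_n)$ for small $s\ge0$. Thus

$$\tilde f(x)-\tilde g(y)\ge\ell(Ax-y)\quad\text{on } C\times D,$$

with equality at $s(x_n,y_n)$ for small $s\geq0$. The lemma follows from (2.1).

**5. Strong duality theorems.** The first theorem places no restriction on $E$ or on the domains.

THEOREM 1. *For a sequentially complete space $F$, the following are equivalent.*

(a) *$F$ has property* (S).

(b) *For all $E$, $A$, $f$ and $g$ with $\inf(\mathrm P)$ finite, one has $\inf(\mathrm P)=\max(\mathrm P^*)$ if and only if* (P) *is stable along every entire arc.*

*In particular,* (b) *holds in every Fréchet space. If* (a) *holds and positive numbers $\varepsilon_m$ are prescribed, it is enough in* (b) *to use the arcs for which the sequence $a_m/\varepsilon_m$ is bounded.*

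*Proof.* Assume (a). The necessity of stability along arcs was noted in §2. Suppose that $\inf(\mathrm P)=\max(\mathrm P^*)$ fails. By (R1) and Lemma 2 there is a sequence $d_n\to0$ with $p(d_n)<-n^2$. Let $Y$ be the Banach space it generates. Since $p(d_n/n)<-n$, we can choose $0<t_n<1/n$ so that $z_n=t_nd_n/n$ satisfies

$$h(z_n)<h(0)-nt_n.\tag{5.1}$$

In $Y$ we have $\|z_n\|/t_n\le1/n$. Inequality (5.1) persists when we pass to a subsequence and renumber. Lemma 1 and convexity now give an entire arc, with $a_m/\varepsilon_m$ bounded, such that

$$h(\zeta(t_n))\le h(0)-\sum_{k\le n}c_{nk}\,kt_k\le h(0)-\tfrac12nt_n.$$

So (P) is not stable along $\zeta$. This proves (b) and the last assertion.

Conversely, assume (b). After a translation, it suffices to consider a convex set $W$ which does not contain $0$ but has $0$ in its closure. Let $E$ be the space of finitely supported real functions on $W$, with its finest locally convex topology. Define

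$$Ax=\sum_{w\in W}x(w)\,w,\qquad f(x)=-\sum_{w\in W}x(w)\ \text{ if } x\ge0,$$

with $f=+\infty$ otherwise. Let $g(0)=0$ and $g=-\infty$ elsewhere. Then

$$h(z)=\inf\{-s\mid s\ge0,\ z\in sW\}.$$

Thus $h(0)=0$, while $h\le-1$ on $W$. By (R2), $\sup(\mathrm P^*)\le-1$.

According to (b), there are an entire arc $\zeta$ and numbers $t_n\downarrow0$ with $h(\zeta(t_n))<-nt_n$. This means that $\zeta(t_n)=s_nw_n$ with $w_n\in W$ and $s_n>nt_n$. Since $\zeta(t_n)/t_n$ is bounded,

$$w_n=\frac{t_n}{s_n}\cdot\frac{\zeta(t_n)}{t_n}\longrightarrow0.$$

This proves (a).

We next determine what stability along rays gives when nothing is assumed about the domains.

THEOREM 2. *Let $E$ and $F$ be Fréchet spaces, and let $\inf(\mathrm P)$ be finite. The following are equivalent.*

(a) (P) *is stable along every ray.*

(b) (P) *is stable along every polynomial arc.*

(c) *There is a linear functional $\ell$ on $F$, not necessarily continuous, such that*

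$$\inf(\mathrm P)=\inf\{f(x)-g(y)-\ell(Ax-y)\mid x\in C,\ y\in D\}.$$

*Proof.* By (2.1), the equation in (c) is equivalent to (2.4). So (c) implies (b), and (b) implies (a).

Assume (a). We claim that

$$p\ \text{ is bounded below on a } \tau\text{-neighborhood of } 0 \text{ in } M.\tag{5.2}$$

Otherwise there is a sequence $d_n\to0$ in $\tau$ with $p(d_n)<-n$. Choose $0<t_n<1/(n+1)$ so that $z_n=t_nd_n$ satisfies (5.1). Lemma 4 gives a subsequence and a vector $w$ with

$$\frac{h(t_nw)-h(0)}{t_n}\le2-h(0)-n(1-t_n).$$

Then $p(w)=-\infty$, contrary to (a). This proves (5.2).

By homogeneity, $p\ge-c|\cdot|_k$ on $M$ for some $c$ and $k$. The sandwich theorem gives a linear functional $\ell\le p$ on $M$. Since $p\le h-h(0)$, and $h=+\infty$ outside $M$, any linear extension of $\ell$ to $F$ satisfies (2.4). Thus (c) holds.

THEOREM 3. *Let $E$ and $F$ be Fréchet spaces. Fix $A$, and fix sets $C$ and $D$ which are the effective domains of some l.s.c. proper convex function and some u.s.c. proper concave function, with $A(C)\cap D\neq\emptyset$. The following are equivalent.*

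(a) *Condition* (T) *holds.*

(b) *For all such functions $f$ and $g$ with these effective domains and with $\inf(\mathrm P)$ finite,*

$$\inf(\mathrm P)=\max(\mathrm P^*)\iff h'(0;z)>-\infty\ \text{ for every } z\in F.\tag{5.3}$$

*Proof.* Assume (T). Only the implication from right to left in (5.3) needs proof. If $p>-\infty$ everywhere, then (5.2) holds. Suppose that (P) is not stably set. Then there is a sequence $d_n\to0$ in $F$ with $p(d_n)<-n$. Each $d_n$ lies in $K$, since $p=+\infty$ outside $K$. By Lemma 5, $d_n\to0$ in $\tau$, which contradicts (5.2). So (P) is stably set, and (R1) applies.

If (T) fails, take $\ell$ and $d_n$ from Lemma 5, and then $\tilde f$ and $\tilde g$ from Lemma 6. We have $\tilde h(0)=0$, $\tilde h\ge\ell$ on $M$, and $\tilde h=+\infty$ outside $M$. Hence $\tilde h'(0;z)>-\infty$ for every $z$. But $d_n\to0$ in $F$ and $\tilde h'(0;d_n)\to-\infty$. The new program is not stably set, so by (R1) it violates (5.3).

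COROLLARY. *Let $E$ and $F$ be Fréchet spaces and let $\inf(\mathrm P)$ be finite. If $A(C)-D$ has a closed affine hull, or generates a closed cone, then* (5.3) *holds. In particular it holds whenever $D-D=F$, whatever $A$ and $C$ may be.*

The last case includes all constraints $Ax\ge b$ in a Banach lattice. The corollary also contains the Attouch–Brezis theorem. Indeed, let $K$ be a closed subspace. For $z\in K$ we have $p(-z)<+\infty$, so $p(z)=-\infty$ would contradict $p(0)=0$ by convexity. For $z\notin K$ we have $p(z)=+\infty$. The right side of (5.3) is therefore automatic.

For linear programs we obtain a form of Farkas' lemma. Let $E_+$ and $F_+$ be closed convex cones defining the orderings of $E$ and $F$, and give $E^*$ and $F^*$ the dual orderings.

COROLLARY. *Let $E$ and $F$ be Fréchet spaces, and suppose that $A(E_+)-F_+$ or its linear span is closed. Given $b^*\in E^*$, the system $y^*\ge0$, $A^*y^*\le b^*$ has a solution if and only if*

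$$\inf\{\langle x,b^*\rangle\mid x\ge0,\ Ax\ge b\}>-\infty\quad\text{for every } b\in F.$$

*Proof.* Take $f=\langle\cdot,b^*\rangle$ on $C=E_+$ and $g=0$ on $D=F_+$. The displayed infimum is $h(b)$. The maximand in (P\*) is $0$ at solutions of the system and $-\infty$ elsewhere, so necessity follows from (2.2). Conversely, if $h>-\infty$ everywhere, homogeneity gives $h(0)=0$ and $p=h$. Then $\max(\mathrm P^*)=0$ by (5.3).

By the symmetry explained in [15, §3], each theorem has a dual form concerning the equality $\min(\mathrm P)=\sup(\mathrm P^*)$. The hypotheses on $E$ and $F$ are then placed on $F^*$ and $E^*$. Both forms are available for reflexive Banach spaces.

**6. Weak duality theorems.** Formula (R2) involves all ways of approaching $0$. A single arc or ray already gives the same value.

THEOREM 4. *Let $F$ be a Fréchet space, and suppose that $\liminf_{z\to0}h(z)<+\infty$, as is the case when* (P) *is consistent. Then*

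$$\sup(\mathrm P^*)=\min_\zeta\ \liminf_{t\downarrow0}h(\zeta(t)),$$

*where $\zeta$ ranges over the entire arcs. If in addition $E$ is a Fréchet space,* (P) *is consistent and* (T) *holds, then*

$$\sup(\mathrm P^*)=\min_{w\in Z}\ \lim_{t\downarrow0}h(tw).$$

*Proof.* Let $\beta=\sup(\mathrm P^*)$. By (R2), no arc gives a value below $\beta$. Also by (R2), there are real numbers $\alpha_n\to\beta$ and vectors $z_n$ with $h(z_n)\le\alpha_n$ and $4^nz_n\to0$. Put $t_n=2^{-n}$. Lemma 1, applied in the Banach space generated by the vectors $4^nz_n$, gives a subsequence and an arc with

$$h(\zeta(t_n))\le c_{nn}\alpha_n+(1-c_{nn})\sup_k\alpha_k.$$

The supremum is finite, so the right side tends to $\beta$, even if $\beta=-\infty$. This proves the first formula.

Under the additional hypotheses, the vectors $z_n/t_n$ lie in $K$ and tend to $0$ in $\tau$ by Lemma 5. Lemma 4 gives a subsequence and $w\in Z$ with

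$$h(t_nw)\le(1-t_n)\alpha_n+2t_n\longrightarrow\beta.$$

The limit of $h(tw)$ as $t\downarrow0$ exists for every $w\in Z$ by convexity. The second formula follows.

Under the hypotheses of the second formula, then, there is no duality gap if and only if $h$ is lower semi-continuous at $0$ along each ray.

Between the absence of a gap and the existence of a dual solution lies a scale of quantitative statements. For a Banach space $F$, put

$$\delta(R)=\inf(\mathrm P)-\sup\{g^*(y^*)-f^*(A^*y^*)\mid\|y^*\|\le R\}.$$

THEOREM 5. *Let $F$ be a Banach space, let $\inf(\mathrm P)$ be finite, and let $0<\kappa<1$. Then $\delta(R)=O(R^{-\kappa/(1-\kappa)})$ as $R\to\infty$ if and only if*

$$\liminf_{t\downarrow0}\frac{h(\zeta(t))-h(0)}{t^\kappa}>-\infty\tag{6.1}$$

*for every entire arc $\zeta$. If $E$ is a Fréchet space and* (T) *holds, it is enough to require* (6.1) *for rays.*

*Proof.* We first make the standard computation showing that the estimate for $\delta$ is equivalent to the existence of $c,\rho_0>0$ with

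$$h(z)\ge h(0)-c\|z\|^\kappa\quad\text{for }\|z\|\le\rho_0.\tag{6.2}$$

By (2.2), $h(z)\ge h(0)-\delta(R)-R\|z\|$. Given the estimate for $\delta$, the choice $R=\|z\|^{\kappa-1}$ yields (6.2). Conversely, (6.2) and convexity imply that, for $0<\rho\le\rho_0$,

$$h(z)\ge h(0)-c\rho^\kappa-c\rho^{\kappa-1}\|z\|\quad\text{for all } z.$$

The sandwich theorem and (2.2) give $\delta(c\rho^{\kappa-1})\le c\rho^\kappa$, which is the required estimate.

Clearly (6.2) implies (6.1). If (6.2) fails, there are vectors $z_n$ with

$$0<\|z_n\|\le(n+1)^{-2},\qquad h(z_n)<h(0)-n^2\|z_n\|^\kappa.$$

Put $t_n=n\|z_n\|$. Then $t_n\to0$, $z_n/t_n\to0$ and $h(z_n)<h(0)-nt_n^\kappa$. Along a subsequence, Lemma 1 gives an arc with $h(\zeta(t_n))\le h(0)-\frac12nt_n^\kappa$, which violates (6.1).

Under the additional hypotheses, Lemmas 5 and 4 give instead a subsequence and a vector $w$ with

$$h(t_nw)-h(0)\le-(1-t_n)nt_n^\kappa+(2-h(0))t_n.$$

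So (6.1) fails for a ray. This completes the proof.

**7. Counterexamples.** In all the examples $g(0)=0$ and $g=-\infty$ elsewhere, so that $h(z)=\inf\{f(x)\mid Ax=z\}$. In the first two, $E=F=\ell^2$ and $A=I$, so that $h=f$.

EXAMPLE 1. (No countable set of rays, chosen in advance, suffices in Theorem 3.) Given numbers $b_n\ge0$, let

$$f(x)=-\sum_n\min\{b_nx_n,\ 2^{-n}\}$$

on the nonnegative cone $C$, and $f=+\infty$ elsewhere. The series converges uniformly on $C$, so $f$ is l.s.c. and convex. Condition (T) holds. By monotone convergence, $p(z)=-\sum b_nz_n$ for $z\in C$. Hence (P) is stably set exactly when $b\in\ell^2$.

Let $z^1,z^2,\dots\in C$ be given. Choose $n_1<n_2<\cdots$ with $z^j_{n_i}\le2^{-i}$ for $j\le i$. Let $b_n=1$ at these indices and $b_n=0$ elsewhere. Every $p(z^j)$ is finite, yet (P) is not stably set.

EXAMPLE 2. (In Theorem 1, polynomial arcs do not suffice, and the lower limit in (2.3) cannot be replaced by an upper limit.) Let $f(x)=\sum x_n$ on the compact set

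$$C=\{x\mid|x_n|\le4^{-n}\text{ for all } n\},$$

and $f=+\infty$ elsewhere. On $C$ this function is continuous and agrees with a linear functional, so (P) is stable along every polynomial arc. A continuous functional satisfying (2.4) would have all its coordinates equal to $1$. So (P) is not stably set.

Suppose an entire arc $\zeta=(\zeta_n)$ stays in $C$ for $0\le t\le\sigma$, where $\sigma>0$. There is a constant $b$ with $|\zeta_n(t)-t\zeta_n'(0)|\le bt^2$ on this interval for all $n$. Taking $t=2^{-n}\sigma$ gives $|\zeta_n'(0)|\le2^{-n}(\sigma^{-1}+b\sigma)$. It follows that

$$|\zeta_n(t)|\le2^{-n}(\sigma^{-1}+2b\sigma)\,t$$

for $0\le t\le2^{-n}\sigma$. The same bound holds for $2^{-n}\sigma\le t\le\sigma$, because $|\zeta_n(t)|\le4^{-n}$. Thus $h(\zeta(t))/t$ is bounded on $(0,\sigma]$. Any arc which detects the instability must therefore leave $C$ for arbitrarily small $t$, and along it the upper limit is $+\infty$.

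EXAMPLE 3. (Fréchet spaces cannot be replaced by complete, barrelled, reflexive spaces.) Let $F$ have the algebraic basis $e_0,e_1,\dots$. Let $E$ be the space of finitely supported double sequences $(x_{nm})_{n,m\ge1}$. Give both their finest locally convex topologies. They are then complete, barrelled and reflexive, and all their subspaces are closed. Put

$$Ax=\sum_{n,m}x_{nm}\Big(\frac{e_0}n+\frac{e_n}m\Big),\qquad f(x)=-\sum_{n,m}x_{nm}\ \text{ if } x\ge0,$$

with $f=+\infty$ otherwise.

Let $z$ lie in the span of $e_0,\dots,e_N$, and let $z_0$ be its coefficient of $e_0$. If $x\ge0$ and $Ax=z$, then $x_{nm}=0$ for $n>N$. Hence $h(z)\ge-Nz_0$, and $h(0)=0$. Bounded subsets of $F$ are finite-dimensional, so every entire arc lies in one of these spans. Thus (P) is stable along every entire arc.

However, a linear functional $\ell\le h$ would satisfy $\ell(e_0)/n+\ell(e_n)/m\le-1$ for all $n$ and $m$. This forces $\ell(e_0)\le-n$ for all $n$, which is impossible. So there is no multiplier at all, although the affine hull of $Z$ is closed.

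Finally, some hypothesis on $E$ is needed in Theorem 3, in contrast with Theorem 1. Let $F$ be an infinite-dimensional Banach space, and let $E$ be the same vector space with its finest locally convex topology. Take $A=I$, and let $f$ be a linear functional which is discontinuous on $F$. Then $K=F$ and (P) is stable along every ray, but it is not stably set.
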